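# The exact worst case of simplex methods when constraints and costs form a network matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear optimization instances with $m$ inequalities in nonnegative variables whose constraint matrix and cost row together form a network matrix. We prove that every simplex method stops within $f(m)=2^{\lfloor m/2\rfloor+1}+2^{\lceil m/2\rceil}-3$ iterations, whatever the right-hand side, the number of variables, and the pivoting rule. For every $m$, Dantzig's rule with ties broken by minimum index takes exactly $f(m)$ iterations on a $\{0,1\}$-valued instance of this kind whose feasible region is a point. With four more constraints and entries in $\{0,\pm1\}$, it performs these iterations at a non-optimal vertex of a full dimensional simplex. We also determine the worst case for transposes of network matrices. Total unimodularity alone gives no bound: we construct an instance whose constraints and costs form a totally unimodular matrix, and on which Dantzig's rule cycles if ties are broken badly.

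**Keywords:** Linear optimization, simplex methods, degeneracy, network matrices, total unimodularity

## 1 Introduction

Exponential examples for simplex methods, beginning with the Klee-Minty cube [10], usually contain large numbers. Mizuno, Sukegawa, and Deza [12] showed that degeneracy can replace these numbers. Modifying a cube of Kitahara and Mizuno [8], they obtained $\{0,1,2\}$-valued instances with $m$ constraints on which Dantzig's rule, with ties broken by minimum index, takes $2^{m-1}+1$ iterations over a simplex and $2^m-1$ iterations over a point. The entries are small, but the subdeterminants are not: the second instance has one equal to $2^{\lfloor m/2\rfloor}$. One may ask how many iterations remain possible when all subdeterminants, including those that meet the cost row, are $0$ or $\pm1$.

We answer this question exactly when the constraint matrix and the cost row together form a network matrix. The largest number of iterations, over all such instances with $m$ constraints and all pivoting rules, is

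$$f(m)=2^{\lfloor m/2\rfloor+1}+2^{\lceil m/2\rceil}-3 .$$

The rule studied in [12] attains it over a single point. Hence the exponential behaviour survives total unimodularity, while the count $2^m-1$ is out of reach in this class for $m\ge3$. The same argument gives the worst case for transposes of network matrices, and the longest stall of the primal network simplex method for maximum flow. These upper bounds do not extend to all totally unimodular matrices, for which we exhibit cycling.

Avis and Chvátal [1] gave an exponential lower bound for Bland's rule [2], with data that are not totally unimodular. For networks, Zadeh [15] and Disser and Skutella [5] constructed exponential examples using exponentially large costs and capacities. Our digraph is essentially the ladder underlying the counting gadget of [5], with one more arc per level and without the numbers. Cunningham [3] gave an example of exponential stalling for minimum cost flows, and cycling examples appear in [3, 4, 6]. In these cycling examples the cost row is not part of the network matrix. Cunningham also proved restrictions on cycling in networks, and finiteness alone for maximum flow may be known; what we claim as new is the exact bound. On the positive side, Dantzig's rule visits polynomially many distinct vertices when the matrix is totally unimodular and the right-hand side is small and integral [9]. Short pivot sequences then exist [11], and maximum flow has a polynomial pivoting rule [7]. For network matrices and total unimodularity we refer to Schrijver [13].

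## 2 Four totally unimodular linear optimization instances

Consider an instance with $m$ constraints and $n$ variables:

$$\text{maximize } c^{T}\xi\quad\text{subject to } A\xi\le b,\ \ \xi\ge 0. \tag{$LO$}$$

Let $M$ be the matrix obtained by appending the row $c^T$ to $A$. A *run* starts at a feasible basis of the standard form, with slack variables $y$. In each iteration, a variable with positive reduced cost enters, and a variable attaining the minimum ratio leaves. All choices are arbitrary unless a rule is specified.

A matrix is a *network matrix* if its rows are the arcs of a directed tree and each column is the signed incidence vector of a path in that tree. The entry is $1$ for an arc traversed forward and $-1$ for an arc traversed backward. Network matrices are totally unimodular. They include the $\{0,1\}$ matrices with consecutive ones in each column, and the class is closed under negating a row or a column and under adding a unit row [13].

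To define our instances, group the indices into pairs $(m-1,m),(m-3,m-2),\dots$, leaving $1$ unpaired if $m$ is odd. The variables are $x_1,\dots,x_m$, and one variable $u_i$ for each pair $(i,i+1)$. Let $\sigma$ be the sum of all these variables, and $\sigma_i$ the sum of those with index less than $i$. Consider

$$
\begin{array}{lll}
\text{maximize} & \sigma\\
\text{subject to} & x_1\le b_1 & \text{if } m \text{ is odd}\\
& \sigma_i+u_i+x_i\le b_i & \text{for each pair } (i,i+1)\\
& \sigma_i+u_i+x_{i+1}\le b_{i+1} & \text{for each pair } (i,i+1)\\
& x\ge0,\ u\ge0 .
\end{array}
$$

The instance $(LO_0)$ has $b_i=3^i+3^{i-2}+\cdots$, where the sum is over positive exponents. The instance $(LO_2)$ has $b=0$. For even $m$, setting $u=0$ and $x_i=x_{i+1}$ in each pair gives back the constraints of the single point instance of [12]. Thus each coefficient $2$ of that instance has been split into two coefficients $1$.

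Let $\ell_i$ be the left-hand side of the $i$-th constraint above. The instance $(LO_1)$ has three more variables and four more constraints:

$$
\begin{array}{lll}
\text{maximize} & \sigma-h_0-h_1+w\\
\text{subject to} & \ell_i\le h_0 & \text{if } m-i \text{ is even}\\
& \ell_i\le h_1 & \text{if } m-i \text{ is odd}\\
& \sigma\le h_0,\quad \sigma\le h_1\\
& h_0+h_1-\sigma\le w,\quad w\le1\\
& x,u,h_0,h_1,w\ge0 .
\end{array}
\tag{$LO_1$}
$$

Variables are ordered by index, with $u_i$ before $x_i$ before $y_i$. In $(LO_1)$, the three new variables and the four new slacks come last. Under the *minimum index rule*, ties for entering and for leaving go to the first variable in this order.

The last instance lives on a $3\times3$ array. Each cell $e\in\{0,1,2\}^2$ has two *copies*, indexed by $r=1,2$, and we write $X_e=x_e^1+x_e^2$. A *line* is a row or a column of the array.

$$
\begin{array}{lll}
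\text{maximize} & z\\
\text{subject to} & \sum_{e\in L}X_e=z & \text{for each line } L\\
& x_e^r+y_e^r=0 & \text{for each cell } e \text{ and } r=1,2\\
& x\ge0,\ y\ge0 .
\end{array}
\tag{$LO_3$}
$$

The variable $z$ is free and always basic. The other initial basic variables are all the $y_e^r$, and $x_e^1$ for $e=(0,1),(0,2),(1,0),(2,0)$. The initial dictionary is an instance of $(LO)$ with $m=22$, $n=14$, and $b=0$, and $M$ refers to this form.

**Proposition 2.1.**

(i) *For $(LO_0)$, $(LO_1)$, and $(LO_2)$, the matrix $M$ is a network matrix. It is $\{0,1\}$-valued for $(LO_0)$ and $(LO_2)$. The feasible region of $(LO_1)$ is a full dimensional simplex, and that of $(LO_2)$ is a point.*

(ii) *From the slack basis, Dantzig's rule with the minimum index rule takes exactly $f(m)$ iterations on $(LO_0)$ and on $(LO_2)$. On $(LO_0)$ none of them is degenerate. On $(LO_1)$ the first $f(m)$ iterations take place at the origin, which is not optimal.*

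(iii) *For any instance $(LO)$ such that $M$ is a network matrix, every run has at most $f(m)$ iterations.*

(iv) *For any instance $(LO)$ such that $M^T$ is a network matrix and $n\ge1$, every run has at most $f(n-1)+1$ iterations. For each $n$, Dantzig's rule with the minimum index rule attains this bound on some such instance.*

(v) *For $(LO_3)$, the matrix $M$ is totally unimodular and the feasible region is a point. Dantzig's rule cycles on it for a suitable choice among tied variables.*

**Corollary 2.2.** *Consider the primal network simplex method for a maximum flow problem with $\nu$ nodes and positive capacities, with the return arc kept basic. Under any pivoting rule, at most $f(\nu-2)$ consecutive iterations are degenerate. This bound is attained for every $\nu\ge2$.*

When $M$ is totally unimodular, every positive reduced cost equals $1$. Dantzig's rule with the minimum index rule is then Bland's rule, which is finite [2]. So the cycle in (v) needs a different tie-breaking. We do not determine the worst case of the minimum index rule over all totally unimodular matrices.

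## 3 Proof of Proposition 2.1

We begin with $(LO_2)$ for $m=2$. The four dictionaries are:

$$
\begin{array}{l} z=u_1+x_1+x_2\\ \hline y_1=-u_1-x_1\\ y_2=-u_1-x_2\end{array}
\quad
\begin{array}{l} z=-y_1+x_2\\ \hline u_1=-y_1-x_1\\ y_2=y_1+x_1-x_2\end{array}
\quad
\begin{array}{l} z=x_1-y_2\\ \hline u_1=-y_1-x_1\\ x_2=y_1+x_1-y_2\end{array}
\quad
\begin{array}{l} z=-u_1-y_1-y_2\\ \hline x_1=-u_1-y_1\\ x_2=-u_1-y_2\end{array}
$$

For $m=4$ the first pair goes through three iterations twice, before and after three iterations of the second pair:

$$
\begin{array}{l|cccc|cc|cccc}
\text{iteration:} &0&1&2&3&4&5&6&7&8&9\\ \hline
&y_1&u_1&u_1&x_1&x_1&x_1&x_1&u_1&u_1&y_1\\
\text{basic variables:}&y_2&y_2&x_2&x_2&x_2&x_2&x_2&x_2&y_2&y_2\\
&y_3&y_3&y_3&y_3&u_3&u_3&x_3&x_3&x_3&x_3\\
&y_4&y_4&y_4&y_4&y_4&x_4&x_4&x_4&x_4&x_4
\end{array}
$$

This matches the recursion $f(0)=0$, $f(1)=1$, $f(m+2)=2f(m)+3$.

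For the general case we use the language of the network simplex method. Suppose $M$ is a network matrix. Its tree has $m+2$ nodes, and we denote by $(s,t)$ the arc of the cost row. Identify each slack with the arc of its row. Identify each variable $\xi_j$ with a new arc from the first to the last node of its path. Let $D$ be the digraph formed by these $m+n$ arcs.

The equations of the standard form say that $(\xi,y-b)$ is an $s$–$t$ flow in $D$ of value $c^T\xi$, without sign restrictions. This gives three standard facts.

- The bases are the spanning forests of $D$ with two trees, one containing $s$ and the other containing $t$. We call their node sets $S$ and $T$ the two *sides*.
- An arc has positive reduced cost, equal to $1$, exactly when it goes from $S$ to $T$.
- Such an arc creates an $s$–$t$ path in the forest. The basic variables that decrease, each at unit rate, are the backward arcs of this path.

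Call it an *exchange* to add an arc from $S$ to $T$ and delete a backward arc of the resulting path. Every iteration is an exchange, whatever $b$ is.

We now prove the first item. Take nodes $1,\dots,m$, $t=m+1$, and $s=m+2$, with the arcs

$$
\begin{array}{llll}
y_i=(i+2,i), & x_i=(i+3,i), & u_i=(i+1,i) & \text{if } m-i \text{ is odd},\\
y_i=(i,i+2), & x_i=(i,i+1) & & \text{if } m-i \text{ is even}.
\end{array}
$$

Call node $i$ *receiving* in the first case and *sending* in the second. The slack arcs and $(s,t)$ form the directed path

$$\dots,\ m-2,\ m,\ s,\ t,\ m-1,\ m-3,\ \dots$$

For a pair $(i,i+1)$, each of $u_i,x_i,x_{i+1}$ spans the cost row and all rows of index at least $i+2$. In addition, $x_i$ spans row $i$, $x_{i+1}$ spans row $i+1$, and $u_i$ spans both. For odd $m$, $x_1$ spans every row. These are exactly the columns of $(LO_0)$ and $(LO_2)$, so $M$ is a $\{0,1\}$-valued network matrix. Every variable occurs in some constraint, so $b=0$ leaves only the origin.

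For $(LO_1)$, list the first $m$ rows in the order of this path. In place of $(s,t)$ put four rows: $\sigma\le h_0$, the cost row, $h_0+h_1-\sigma\le w$, and $\sigma\le h_1$. After negating the third of these and the columns of $h_0$ and $h_1$, each column has consecutive ones. The remaining row $w\le1$ is a unit row, so $M$ is a network matrix.

Since $\ell_i\le\sigma$, the first $m$ constraints of $(LO_1)$ are redundant. Take as coordinates $x$, $u$, $h_0-\sigma$, $h_1-\sigma$, and the objective value. Their sum is $w$. The remaining constraints say precisely that these coordinates are nonnegative with sum at most $1$. Thus the feasible region is a full dimensional simplex, and the optimal value is $1$.

We turn to the second item, first for $(LO_0)$ and $(LO_2)$. Call a basis *triangular* if it contains exactly one arc of each index $i$. This arc joins $i$ to a larger node, its *parent*, and $i$ lies on the side of its parent. The slack basis is triangular.

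*In a triangular basis, an entering arc of index $i$ replaces the basic arc of index $i$.* Indeed, the $s$–$t$ path consists of the entering arc and the two chains of parents from its ends. It therefore uses only arcs of index at least $i$. The arcs of index $i$ all enter $i$ or all leave $i$, so the basic one is backward on the path. For $(LO_2)$ all ratios are $0$, and the minimum index rule selects this arc.

For $(LO_0)$, the net inflow at a receiving node $i$ is $3^i$, and so is the net outflow at a sending node $i$. The basic arc of index $i$ thus carries $3^i$ plus a signed sum of distinct smaller positive powers of $3$. This value lies strictly between $3^i/2$ and $3^{i+1}/2$. Hence the values are positive and increase with $i$. The ratio test selects the same arc as before, and the iteration is nondegenerate.

**Proposition 3.1.** *Let $0\le k\le m$ with $m-k$ even. Suppose that the basis is triangular, that nodes $k+1$ and $k+2$ lie on different sides, and that among $1,\dots,k$ the receiving nodes lie in $T$ and the sending nodes lie in $S$. Then the next $f(k)$ iterations involve only arcs of index at most $k$. After them, among $1,\dots,k$ the receiving nodes lie in $S$ and the sending nodes lie in $T$.*

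*Proof.* In the final situation no arc of index at most $k$ can enter, since each has its head in $S$ or its tail in $T$. Also, an iteration of index $i$ does not change the side of any node larger than $i$.

The case $k=0$ is trivial. For $k=1$, node $1$ is sending. Its arc to whichever of $2,3$ lies in $T$ enters, which moves it to $T$.

Assume the statement for $k$, and suppose its hypotheses hold for $k+2$. Put $i=k+1$, so that $i\in T$ is receiving and $i+1\in S$ is sending. By induction, $f(k)$ iterations take place, after which no arc of index at most $k$ can enter.

The chain of parents of a node in $\{1,\dots,k\}$ first leaves this set at $i$ or $i+1$. So while $i$ and $i+1$ are on the same side, all nodes up to $i+1$ are on that side, and no arc of index at most $k$ can enter. The next three iterations are therefore as follows.

1. The arc $u_i=(i+1,i)$ enters, and $i$ moves to $S$ with parent $i+1$.
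2. The arc from $i+1$ to whichever of $i+2,i+3$ lies in $T$ enters. Both $i+1$ and $i$ move to $T$.
3. The arc to $i$ from whichever of $i+2,i+3$ lies in $S$ enters, and $i$ moves to $S$.

Both $i$ and $i+1$ have now changed sides, and the basic arcs of index at most $k$ are unchanged. Hence each of $1,\dots,k$ has changed sides, and the hypotheses hold again for $k$. After $f(k)$ further iterations the conclusion holds for $k+2$. The total is $2f(k)+3=f(k+2)$. $\square$

The slack basis satisfies the hypotheses for $k=m$, and the final basis is optimal. This settles $(LO_0)$ and $(LO_2)$.

In $(LO_1)$, suppose the three new variables are nonbasic and the four new slacks are basic. Deleting their columns and rows from the dictionary gives a dictionary of $(LO_2)$. All positive reduced costs equal $1$, the old leaving candidates have ratio $0$, and the new variables come last in the order. So the first $f(m)$ iterations are those of $(LO_2)$, which proves the second item.

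For the third item we study each of the two trees separately. In a rooted tree, call an arc *outward* if it points away from the root, and *inward* otherwise.

**Proposition 3.2.** *Consider a finite sequence of directed trees with a common root. Suppose each arises from the previous one either by attaching a tree through one outward arc, or by deleting an inward arc together with everything below it. Then, for every integer $p\ge-1$, at most $2^{p+1}-1$ terms of the sequence have at most $p$ arcs.*

*Proof.* We use induction on $p$, the case $p=-1$ being trivial. Call an arc incident with the root a *root arc*. An outward root arc is never deleted, and an inward root arc is never added.

Split the sequence just before the first term that has an outward root arc. Either part may be empty. All terms of the second part share a root arc.

In the first part, the set of root arcs can only shrink. If a term consists of the root alone, the next step must attach an outward root arc, so this term is the last of the first part. Set it aside. The remaining terms of the first part share a root arc, namely any root arc of the last of them.

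In each part, contract the shared arc into the root. This gives two sequences of the same kind, in which every tree has one arc fewer. By induction, the number of original terms with at most $p$ arcs is at most $2(2^p-1)+1=2^{p+1}-1$. $\square$

Consider a finite sequence of exchanges on forests with $m$ arcs. If the deleted arc lies in the tree of $s$, it is inward, and this tree loses everything below it. Otherwise, the tree of $s$ gains a subtree through the added arc, which is outward. So Proposition 3.2 applies to the trees of $s$. After reversing all arcs, it applies to the trees of $t$ as well.

Let $p=\lfloor m/2\rfloor$ and $q=\lceil m/2\rceil-1$, so that $p+q=m-1$. In each forest, either the tree of $s$ has at most $p$ arcs or the tree of $t$ has at most $q$ arcs. Counted with repetitions, there are at most

$$(2^{p+1}-1)+(2^{q+1}-1)=f(m)+1$$

forests. Hence *every sequence of exchanges on forests with $m$ arcs has length at most $f(m)$*. This proves the third item.

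Corollary 2.2 follows in the same way. During consecutive degenerate iterations the flow is fixed. Reverse the arcs that are saturated. An entering arc then goes from $S$ to $T$. A leaving arc has no residual capacity along the path, so it is backward. These iterations are thus exchanges on forests with $\nu-2$ arcs. The bound is attained on the digraph of $(LO_2)$ with $m=\nu-2$, unit capacities, and the zero flow.

For the fourth item, the columns of $M$ are the arcs of a directed tree on $n+1$ nodes, and each row is a path. Introduce node potentials $\pi$ with $\xi_j=\pi(\text{head})-\pi(\text{tail})$. Each slack is then also a constant plus $\pi(\text{head})-\pi(\text{tail})$ for a suitable arc. The objective is $\pi(s)-\pi(t)$ for two nodes $s,t$, which are distinct unless $c=0$. The nonbasic variables form a spanning tree.

A nonbasic variable has positive reduced cost exactly when it is a backward arc of the $s$–$t$ path in this tree. Deleting it leaves a forest with $n-1$ arcs and sides $S,T$. Increasing the variable raises the potentials on $S$ relative to $T$, so the decreasing basic variables are the arcs from $S$ to $T$. One of them leaves the basis and joins the tree. Each iteration thus determines a forest, and consecutive forests differ by an exchange. There are at most $f(n-1)+1$ iterations.

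To attain this bound, take the digraph of $(LO_2)$ with $m=n-1$, and add arcs $(t,s)$ and $(s,t)$, last in the order. Maximize $\pi(s)-\pi(t)$ subject to $\pi(\text{head})-\pi(\text{tail})\ge0$ for every arc. Use the arcs $y_i$ and $(t,s)$ as the initial nonbasic variables.

The first iteration deletes $(t,s)$ from the tree. From then on, the rule alternately adds the first arc from $S$ to $T$ and deletes the first backward arc of the path. It therefore passes through the same $f(n-1)+1$ forests as the run on $(LO_2)$. The last iteration adds $(s,t)$.

It remains to prove the fifth item. The equations $x_e^r+y_e^r=0$ leave only the origin feasible. View the cells as the edges of $K_{3,3}$, whose vertices are the lines. Let $E$ be its incidence matrix with one redundant row removed.

We claim that every nonsingular $5\times5$ submatrix of $[E,\mathbf 1]$ has determinant $\pm1$. For five cells this holds because $E$ is totally unimodular. Otherwise the submatrix consists of $\mathbf 1$ and four cells forming a forest with two components. Add a cell $g$ joining the components. By Cramer's rule, the determinant is, up to sign, the value of $X_g$ in the solution of $EX=\mathbf 1$ supported on the resulting tree. Up to sign, this value is the number of rows minus the number of columns of the array in one component.

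This difference is $0$ or $\pm1$. If it were larger in absolute value, one of the two components would consist of at least two vertices of the same kind and none of the other, and would not be connected. This proves the claim. (The matrix $[E,\mathbf 1]$ represents the exceptional regular matroid $R_{10}$ of Seymour [14], but we do not need this fact.)

For the four initial cells the difference is $\pm1$. So there is a dictionary expressing $z$ and these four $X_e$ in terms of the five other $X_e$. It is totally unimodular, as its minors are, up to sign, quotients of maximal minors of $[E,\mathbf 1]$. The initial dictionary of $(LO_3)$ arises from it by repeating columns, adding signed unit columns, adding negated copies of rows, and adding signed unit rows. These operations preserve total unimodularity. In particular, any variable with reduced cost $1$ may enter under Dantzig's rule.

**Proposition 3.3.** *The instance $(LO_3)$ has an infinite run from its initial basis in which every entering variable has reduced cost $1$.*

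*Proof.* Call a copy of a cell *active* if both its variables are basic, *ready* if only its $y$ is basic, and *spent* if only its $x$ is basic. A cell is active if it has an active copy. The *arms* of a cell are the four other cells on its two lines. Initially the arms of $(0,0)$ have one active copy each, and all other copies are ready.

All basic values are $0$, so any decreasing basic variable may leave. We use two kinds of iterations.

(a) Suppose that a ready copy of $g$ and active copies of $e$ and $e'$ together meet each line once. Raising $z$ and their three $x$'s by $1$, and lowering their three $y$'s by $1$, preserves the equations. The only nonbasic variable that changes is the $x$ of $g$. It may therefore enter with reduced cost $1$, and the $y$ of $e$ may leave. The copy of $g$ becomes active, and that of $e$ becomes spent.

(b) Suppose that the arms of $g$ are active and a copy of $g$ is spent. Lower the $x$ of this copy by $1$, raise $z$ and the $x$'s of the active copies of the arms by $1$, and adjust the $y$'s. This preserves the equations. So the $y$ of this copy may enter with reduced cost $1$, and its $x$ may leave. The copy becomes ready.

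Suppose the active cells are the arms of $(i,j)$. Let $\{i,k,k'\}=\{j,l,l'\}=\{0,1,2\}$, so these cells are $(i,l),(i,l'),(k,j),(k',j)$. Apply (a) twice:

$$
\begin{array}{lll}
g=(k',l), & e=(i,l'), & e'=(k,j);\\
g=(k,l'), & e=(k',j), & e'=(i,l).
\end{array}
$$

The active cells are now the arms of $(k,l)$. This step needs ready copies of $(k',l)$ and $(k,l')$. We repeat it along the closed tour

$$(0,0),\ (1,1),\ (2,2),\ (0,1),\ (1,2),\ (2,0),\ (0,2),\ (1,0),\ (2,1),$$

which visits every cell once. On each visit to a cell $g$, that cell is not active, and we use (b) to make both its copies ready.

A step from $(i,j)$ activates one cell in each row of the array other than $i$. So one round of the tour makes six activations in each row. The tour is invariant under adding $(0,1)$ modulo $3$, so each cell is activated exactly twice per round. Its two copies therefore suffice between consecutive visits.

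They also suffice before its first visit. A cell that is initially inactive has two ready copies. An initially active cell has one. In the cyclic tour, one of its two activations comes between its visit and the return to $(0,0)$, so it needs at most one before that visit. Hence the run continues forever. $\square$

There are finitely many bases, so this run repeats a basis. This proves the fifth item and completes the proof of Proposition 2.1.
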